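\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\pf}[1]{\medskip\noindent{\em Proof of #1}.}
\newcommand{\rk}[1]{\medskip\noindent\textbf{Remark #1}.}
\newcommand{\fin}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\large\sc On simultaneous confidence bands for frequency polygons\\
under single-site mixing conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The frequency polygon of a stationary random field on $\Z^d$ is known to be
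asymptotically normal at finitely many points under polynomial conditions on the
single-site mixing coefficients $\alpha_{1,\infty}$ or $\rho_{1,\infty}$. We find the
rate needed to use the normal quantiles in all the bins covering $[0,1]$ at once.
Suppose that the bivariate densities are uniformly bounded, that the marginal density
has a bounded derivative and is positive on $[0,1]$, and that the sample size $N$ and
the bin width $b\to0$ satisfy $Nb/\log^6(1/b)\to\infty$. Then a nonincreasing bound
$a(m)$ on either coefficient guarantees the asymptotic validity of the Gaussian
Bonferroni band at every level if and only if $m^{-d}\log a(m)\to-\infty$. For $d\geq2$
there are ergodic fields with exponentially decaying coefficients for which the coverage
tends to zero along a subsequence. Polynomial decay costs a power of $N$ whatever the
estimator: on cubes, with bounded bivariate densities, smoothness $1<s\leq2$ and
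$\alpha_{1,\infty}(m)\leq m^{-\theta}$, $\theta>d$, the minimax uniform rate is exactly
$N^{-s/(2s+1+d/\theta)}$, and the frequency polygon attains it.

\medskip\noindent
{\em AMS Subject Classifications}: 62G07, 62G15, 62C20, 60G60.\\
{\em Key words and phrases:} Frequency polygon, random fields, mixing, confidence band,
minimax lower bound, Stein's method.
\end{abstract}

\section{Introduction and notations}

The frequency polygon interpolates a histogram linearly between the centres of its bins.
Scott \cite{Scott} showed that this is enough to reach the rate of a second order kernel
estimator. Dependent data were considered by Carbon et al.\ \cite{CGT} for time series,
and by Carbon \cite{Carbon} and Carbon et al.\ \cite{CFT} for random fields.
El Machkouri \cite{EM} proved joint asymptotic normality at a fixed number of points,
for arbitrary regions of $\Z^d$ and under minimal conditions on the bin width. Apart from
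conditions on the univariate and bivariate laws, he assumes only that
\begin{equation}\label{EMcond}
\sum_{m\geq1}m^{2d-1}\alpha_{1,\infty}(m)<\infty
\qquad\textrm{or}\qquad
\sum_{m\geq1}m^{d-1}\rho_{1,\infty}(m)<\infty ,
\end{equation}
where the coefficients compare one site with all the sites far from it.

A polygon is usually read as a whole curve, so we ask how far this theorem extends from
finitely many bins to all of them. For independent data, simultaneous bands go back to
Smirnov \cite{Smirnov} and to Bickel and Rosenblatt \cite{BR}; see Liu and Wu \cite{LW}
for causal time series. The uniform rate of the independent case is known to persist for
random fields under polynomial bounds on the mixing coefficients between two arbitrary
finite sets (\cite{Carbon}, \cite{CTW}), and for $\rho$-mixing sequences under
logarithmic decay (Zhao and Lin \cite{ZL}). Closer to our setting, Dedecker and
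Merlev\`ede \cite{DM} bound the $\mathbb{L}^p$ risk of density estimators for sequences,
using a one-point coefficient when $p\leq2$ and a two-point coefficient when $2<p<\infty$.
We know of no earlier work that determines the uniform behaviour under single-site
coefficients alone.

We show that, even with bounded bivariate densities, no polynomial strengthening of
(\ref{EMcond}) is enough. The exact condition for the Gaussian Bonferroni band is a decay
faster than every exponential of the \emph{volume} $m^d$ (Theorems \ref{valid} and
\ref{counter}). Under polynomial decay the minimax uniform rate is slower than the
independent one by a power of the sample size (Theorem \ref{minimax}). For exponents
larger than $2d$ and bins that are not too narrow, the band can be repaired by counting
pairs of nearby observations (Theorem \ref{repair}).

The obstruction is as follows. Pick one of the $1/b$ bins at random and keep this choice
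over a very large region. Let a fixed share of the observations in that bin arrive in full
cubes of side $m$, without changing the marginal law. Two neighbouring sites still fall
in a given bin with probability $O(b^2)$, since that bin is seldom the chosen one. A
single site is independent of the choice, so $\alpha_{1,\infty}$ is $O(b)$ below distance
$m$ and zero from there on. Yet the variance in the chosen bin is multiplied by about
$m^d$. This competes with the maximum of $1/b$ Gaussian variables once $m^d$ is of order
$\log(1/b)$.

That single-site conditions allow a random variance is already visible in Dedecker's
central limit theorem \cite{Dedecker}. Our upper bounds use the local method of Stein
\cite{Stein} and Chen \cite{Chen}, applied to mixing fields by Bolthausen
\cite{Bolthausen}; for its use in tail estimates see \cite{CFS}. The random signs in
Lemma \ref{remainder} are a device used for density estimation by Rio
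\cite[Chapter 1]{Rio}, and the minimax bound ends with Le Cam's two-point argument
(see \cite[Chapter 2]{Tsybakov}).

Let $(X_i)_{i\in\Z^d}$ be a strictly stationary real random field with marginal density
$f$. Write $|i|=\max_k|i_k|$ and $\F_{i,m}=\sigma(X_j;\,|j-i|\geq m)$. For two
$\sigma$-algebras, $\alpha(\mathcal U,\mathcal V)$ is the supremum of
$|\P(A\cap B)-\P(A)\P(B)|$ over $A\in\mathcal U$, $B\in\mathcal V$, and
$\rho(\mathcal U,\mathcal V)$ is the maximal correlation between
$\mathbb L^2(\mathcal U)$ and $\mathbb L^2(\mathcal V)$. For $m\geq1$, put
$$
\alpha_{1,\infty}(m)=\alpha(\sigma(X_0),\F_{0,m}),\qquad
\rho_{1,\infty}(m)=\rho(\sigma(X_0),\F_{0,m}),
$$
and recall that $4\alpha_{1,\infty}\leq\rho_{1,\infty}$. We also write $\alpha_{2,2}(m)$
for the supremum of $\alpha(\sigma(X_i,X_{i'}),\sigma(X_j,X_{j'}))$ over the sets
$\{i,i'\}$ and $\{j,j'\}$ at distance at least $m$. To a nonincreasing sequence $a$ with
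values in $(0,1]$ we attach the number
$$
c(a)=\liminf_{m\to\infty}\frac{1}{m^d}\log\frac{1}{a(m)}\in[0,\infty].
$$

The field is observed on a finite set $\Lambda_n\subset\Z^d$. Given a width
$b_n\in(0,1)$, let $\nu_{n,k}$ be the number of $i\in\Lambda_n$ such that
$X_i\in I_{n,k}=[(k-1)b_n,kb_n)$. The frequency polygon $f_n$ takes the value
$\nu_{n,k}/(|\Lambda_n|b_n)$ at the centre of $I_{n,k}$ and is affine between consecutive
centres. Its restriction to $[0,1]$ is determined by the bins with
$0\leq k<M_n:=\lfloor b_n^{-1}+5/2\rfloor$, and all sums and maxima over bins refer to
this range. We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and set
$$
Z_{n,k}=\frac{\nu_{n,k}-\E\nu_{n,k}}{(\E\nu_{n,k})^{1/2}},\qquad T_n=\max_k|Z_{n,k}| .
$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and
let $\bPhi=1-\Phi$. For $0<\gamma<1$, define $u_n(\gamma)$ by
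$2M_n\bPhi(u_n(\gamma))=\gamma$, so that $u_n(\gamma)^2\sim2\log(1/b_n)$ when $b_n\to0$.
Solving $|Z_{n,k}|\leq u_n(\gamma)$ for $\E\nu_{n,k}$ and interpolating gives the
\emph{Gaussian Bonferroni band} for $\E f_n$. By its coverage we mean
$\P(T_n\leq u_n(\gamma))$. Section 2 contains the statements and Section 3 their proofs.

\section{Main results}

Three assumptions will be used.
\begin{itemize}
\item[\textbf{(A1)}] $f$ has a bounded derivative and is positive on $[0,1]$.
\item[\textbf{(A2)}] $b_n\to0$ and $|\Lambda_n|b_n/\log^6(1/b_n)\to\infty$.
\item[\textbf{(A3)}] For some $K\geq1$, we have $f\leq K$ and each pair $(X_0,X_j)$,
$j\neq0$, has a density bounded by $K$.
\end{itemize}

\rk{1} These imply the assumptions with the same names in \cite{EM}. As in that paper,
the positive results hold for regions of any shape. The lower bounds are proved on cubes.
The exponent $6$ has not been optimized.

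\medskip
We begin with a maximal inequality. For $m\geq1$, let
$$
A(m)=\sum_{r\in\{m,2m,4m,\dots\}}r^d\alpha_{1,\infty}(r),\qquad
B(m)=\sum_{r\in\{m,2m,4m,\dots\}}r^d\rho_{1,\infty}(r).
$$

\begin{Prop}\label{maximal}
Suppose that \textbf{\emph{(A3)}} holds, $b_n\leq1/3$ and
$|\Lambda_n|b_n\geq256\log(1/b_n)$. Then for every integer $m\geq1$,
$$
\frac{\E\max_k(\nu_{n,k}-\E\nu_{n,k})^2}{|\Lambda_n|b_n}\leq
\kappa\left(\log\frac1{b_n}+m^d+\frac1{b_n}\min\left\{A(m),\frac{B(m)^2}{m^d}\right\}\right),
$$
where $\kappa$ depends only on $d$ and $K$. In particular the same bound holds for
$|\Lambda_n|b_n\E\|f_n-\E f_n\|^2$.
\end{Prop}

The next two theorems form our main result. In both, $a$ is a nonincreasing sequence with
values in $(0,1]$.

\begin{Th}\label{valid}
Suppose that \textbf{\emph{(A1)}}, \textbf{\emph{(A2)}} and \textbf{\emph{(A3)}} hold and
that $\alpha_{1,\infty}\leq a$.
\begin{itemize}
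\item[$i)$] If $c(a)>0$ then $\E T_n^2=O(\log(1/b_n))$.
\item[$ii)$] If $c(a)=\infty$ then $\limsup_{n\to\infty}\P(T_n>u_n(\gamma))\leq\gamma$
for every $0<\gamma<1$.
\end{itemize}
\end{Th}

\begin{Th}\label{counter}
Suppose that $c(a)<\infty$. Let $\Lambda_n=\{1,\dots,n\}^d$ and
$b_n=|\Lambda_n|^{-\beta}$ with $0<\beta<1$. There is a stationary ergodic random field
satisfying \textbf{\emph{(A1)}}, \textbf{\emph{(A3)}} and
$4\alpha_{1,\infty}\leq\rho_{1,\infty}\leq a$ such that, for every $t>0$,
\begin{equation}\label{lower}
\limsup_{n\to\infty}\P\left(T_n>t\sqrt{\log(1/b_n)}\right)\geq
2\,\bPhi\left(\kappa\,t\sqrt{c(a)}\right),
\end{equation}
where $\kappa$ depends only on $d$.
\end{Th}

\rk{2} Consider all the fields, regions and widths satisfying \textbf{(A1)}--\textbf{(A3)}
and $\alpha_{1,\infty}\leq a$. The band is asymptotically valid at every level throughout
this class if and only if $c(a)=\infty$. For the necessity, take $t=2$ and $\gamma$
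smaller than the right side of (\ref{lower}). Likewise, $T_n/\sqrt{\log(1/b_n)}$ is tight
throughout the class if and only if $c(a)>0$. Both criteria are the same for
$\rho_{1,\infty}$. If $a(m)=e^{-m}$ and $d\geq2$, or $a(m)=e^{-\sqrt m}$ and $d=1$, then
$c(a)=0$. The field of Theorem \ref{counter} then satisfies both conditions in
(\ref{EMcond}), and still the coverage tends to zero along a subsequence, even if
$u_n(\gamma)$ is multiplied by an arbitrary constant. Theorem \ref{valid} bounds the
coverage from below; we do not claim a limit law for $T_n$.

\medskip
We turn to arbitrary estimators. Fix $1<s\leq2$, $H>0$ and $\theta>0$. Consider the laws
of the stationary fields that satisfy \textbf{(A3)} with $K=2$ and whose marginal density
is differentiable with $|f'(x)-f'(y)|\leq H|x-y|^{s-1}$ on $\R$. Let $\mathcal P_\alpha$
consist of those with $\alpha_{1,\infty}(m)\leq m^{-\theta}$ for all $m$, and
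$\mathcal P_\rho$ of those with $\rho_{1,\infty}(m)\leq m^{-\theta/2}$ for all $m$.

\begin{Th}\label{minimax}
Let $\Lambda_n=\{1,\dots,n\}^d$ and let $H$ be large enough. Suppose that either
$\mathcal P=\mathcal P_\alpha$ and $\theta>d$, or $\mathcal P=\mathcal P_\rho$ and
$\theta>2d$. Then, as $n\to\infty$,
$$
\inf_{\widehat f}\ \sup_{\mathcal P}\ \E\|\widehat f-f\|\ \asymp\
|\Lambda_n|^{-\frac{s}{2s+1+d/\theta}},
$$
where the infimum is over all estimators based on $(X_i)_{i\in\Lambda_n}$. The frequency
polygon with $b_n=|\Lambda_n|^{-1/(2s+1+d/\theta)}$ attains this rate.
\end{Th}

\rk{3} For $\theta>2d$ both classes satisfy (\ref{EMcond}). The covariance bounds of
\cite{EM} then give a variance $O(1/(|\Lambda_n|b_n))$ at each point, hence the usual
pointwise rate $|\Lambda_n|^{-s/(2s+1)}$. So uniformity costs a power of $|\Lambda_n|$
here, whereas it costs a power of $\log|\Lambda_n|$ for independent data. For $s=2$ and
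$\theta$ close to $2d$, the exponent falls from $2/5$ to about $4/11$.

\medskip
Finally we give two ways to recover a band under polynomial decay. Let
$m_n=\lceil(b_n\log^2(1/b_n))^{-1/d}\rceil$ and
$$
\tau_{n,k}=\frac1{\E\nu_{n,k}}\,\#\{(i,j)\in\Lambda_n^2;\ 0<|i-j|<m_n,\
X_i\in I_{n,k},\ X_j\in I_{n,k}\}.
$$

\begin{Th}\label{repair}
Suppose that \textbf{\emph{(A1)}} and \textbf{\emph{(A3)}} hold, that
$\alpha_{1,\infty}(m)=O(m^{-\theta})$ with $\theta>2d$, and that $b_n\to0$ with
$\liminf|\Lambda_n|b_n^3>0$. Let $0<\gamma<1$.
\begin{itemize}
\item[$i)$] We have $\max_k\E\tau_{n,k}=O(\log^{-2}(1/b_n))$ and
$$
\liminf_{n\to\infty}\P\big(|Z_{n,k}|\leq u_n(\gamma)(1+20\tau_{n,k})
\textrm{ for all }k\big)\geq1-\gamma .
$$
\item[$ii)$] If moreover $\alpha_{2,2}(m)=O(m^{-\theta})$ and
$\liminf|\Lambda_n|b_n^4>0$, then $\limsup\P(T_n>u_n(\gamma))\leq\gamma$.
\end{itemize}
\end{Th}

\rk{4} Theorems \ref{counter} and \ref{repair} both cover the usual width
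$b_n=|\Lambda_n|^{-1/5}$. At that width, polynomial decay suffices as soon as pairs of
sites are also controlled, while for single sites not even the bound $\exp(-Cm^d)$
suffices, however large $C$ is.

\section{Proofs}

We write $\kappa$ for positive constants that may change from line to line and do not
depend on $n$, $m$ or the bin. We put $N=|\Lambda_n|$ and usually drop the index $n$.
Note that $M\leq4/b$.

The upper bounds share the following setting, in which \textbf{(A3)} is assumed. Fix
$m\geq1$ and let $V=(2m-1)^d$. Sums over $i$ run over $\Lambda$ and, unless another range
is shown, sums over $r$ run over $\{m,2m,4m,\dots\}$. Fix a bin $I_k$ and a sign
$\varepsilon=\pm1$. Let $Y_i=\ind{X_i\in I_k}$, $p=\E Y_0$ and $\nu=\sum_iY_i$. We take
$\sigma^2=KNb$ when proving Proposition \ref{maximal}. Otherwise \textbf{(A1)} holds, $n$
is large, and we take $\sigma^2=Np$. In both cases $\sigma^2\geq Np$ and
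$\sigma^2\geq Nb/\kappa$. Define
$$
Z=\varepsilon\,\frac{\nu-Np}{\sigma},\quad w=\frac{\nu}{\sigma^2},\quad
W_{i,r}=\sum_{j\in\Lambda,\,|j-i|<r}Y_j,\quad
\tau=\frac1{\sigma^2}\sum_iY_i(W_{i,m}-1).
$$
Then
\begin{equation}\label{basic}
w\leq1+\frac{|Z|}{\sigma},\quad \E w\leq1,\quad \E\tau+pV\leq\kappa bm^d,\quad
\sum_iW_{i,r}\leq(2r-1)^d\nu .
\end{equation}
Let $\chi:[0,\infty)\to\R$ have Lipschitz constant at most $\sigma/(2V)$, and put
$$
U=Z-\chi(\tau),\qquad\delta=2V/\sigma .
$$
Let $U_{i,r}$ be the value taken by $U$ when all the $Y_j$ with $|j-i|<r$ are replaced by
$0$. It is $\F_{i,r}$-measurable, and constant for large $r$. Changing one $Y_j$ from $1$
to $0$ changes $\tau$ by at most $2V/\sigma^2$, hence $U$ by at most $2/\sigma$.

For a nondecreasing Lipschitz function $g$ and $\eta>0$, let $g_\eta(y)$ be the essential
supremum of $g'$ on $[y-\eta,y+\eta]$. Finally set $\xi_{i,r}=\E(Y_i-p\,|\,\F_{i,r})$ and
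$$
\Rem=\frac1\sigma\sum_i\sum_r\E\big(|\xi_{i,r}|\,|g(U_{i,r})-g(U_{i,2r})|\big).
$$
An index $k$ is added to these objects when several bins are involved.

\begin{lemma}\label{stein}
$\E(Zg(U))\leq\E\big(w\,g_{1/\sigma}(U)\big)+\E\big((4\tau+2pVw)\,g_\delta(U)\big)+\Rem$.
\end{lemma}

\pf{Lemma \ref{stein}} With $D_i=g(U)-g(U_{i,m})$, we have
$$
Zg(U)=\frac\varepsilon\sigma\sum_iY_iD_i-\frac{\varepsilon p}\sigma\sum_iD_i
+\frac\varepsilon\sigma\sum_i(Y_i-p)g(U_{i,m}),
\qquad |D_i|\leq\frac{2W_{i,m}}{\sigma}\,g_\delta(U).
$$
If $Y_i=W_{i,m}=1$, then removing $Y_i$ leaves $\tau$ unchanged, so
$U_{i,m}=U-\varepsilon/\sigma$. Such sites contribute at most $w\,g_{1/\sigma}(U)$ to the
first term. If $Y_i=1$ and $W_{i,m}\geq2$, then $W_{i,m}\leq2(W_{i,m}-1)$, so such sites
contribute at most $4\tau g_\delta(U)$. By (\ref{basic}) the second term is at most
$2pVw\,g_\delta(U)$. In the third term, $g(U_{i,m})$ is a constant plus
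$\sum_r(g(U_{i,r})-g(U_{i,2r}))$. Conditioning the summand of index $r$ on $\F_{i,r}$
bounds the expectation of this term by $\Rem$.\fin

\begin{lemma}\label{remainder}
$i)$ If the functions $g$, which may depend on the bin, have Lipschitz constants at most
$2$, then $\sum_k\Rem_k\leq\kappa A(m)/b$.\\
$ii)$ If $\chi$ is constant and $g$ has Lipschitz constant at most $1$, then for each bin
$$
\Rem\leq\E\big(w\,g_{1/\sigma}(U)\big)+\kappa\big(bm^d+m^{-d}B(m)^2\big).
$$
\end{lemma}

\pf{Lemma \ref{remainder}} We have $|g(U_{i,r})-g(U_{i,2r})|\leq4W_{i,2r}/\sigma$. Since
the bins are disjoint, $\sum_kW_{i,2r,k}\leq(4r)^d$. Therefore
$$
\sum_k\Rem_k\leq\frac\kappa b\sum_rr^d\,\E\max_k|\xi_{0,r,k}| .
$$
By Jensen's inequality, $\max_k|x_k|$ is at most the average of $|\sum_ke_kx_k|$ over all
choices of signs $e_k$. For fixed signs, $\sum_ke_k\xi_{0,r,k}$ equals
$\E(\phi(X_0)-\E\phi(X_0)\,|\,\F_{0,r})$ with $|\phi|\leq1$. Its $\mathbb L^1$ norm is the
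covariance of $\phi(X_0)$ with an $\F_{0,r}$-measurable sign, hence at most
$4\alpha_{1,\infty}(r)$. This gives $i)$.

Under the assumptions of $ii)$,
$$
\sigma|g(U_{i,r})-g(U_{i,2r})|\leq
\ind{W_{i,2r}=1}\,g_{1/\sigma}(U)+W_{i,2r}\ind{W_{i,2r}\geq2}.
$$
Moreover $\sum_i\E\xi_{i,r}^2\leq\sigma^2\rho_{1,\infty}(r)^2$. By (\ref{basic}) and
\textbf{(A3)},
\begin{align*}
\sum_i\E\big(\ind{W_{i,2r}=1}\,g_{1/\sigma}(U)^2\big)
&\leq(4r)^d\sigma^2\,\E\big(w\,g_{1/\sigma}(U)\big),\\
\sum_i\E\big(W_{i,2r}^2\ind{W_{i,2r}\geq2}\big)
&\leq2\sum_i\E\big(W_{i,2r}(W_{i,2r}-1)\big)\leq\kappa r^{2d}\sigma^2b .
\end{align*}
The Cauchy--Schwarz inequality yields
$$
\Rem\leq\kappa m^{-d/2}B(m)\left(\big(\E(w\,g_{1/\sigma}(U))\big)^{1/2}+(bm^d)^{1/2}\right),
$$
and $ii)$ follows from $xy\leq x^2+y^2$.\fin

We apply Lemma \ref{stein} to two test functions. The first is exponential on the left
and linear on the right.

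\begin{lemma}\label{linear}
Let $1\leq\ell\leq\sigma/16$, $\chi\geq16\ell$ and
$g(y)=\int_{-\infty}^y\min\{1,e^{\ell x}\}dx$. Then
$$
\tfrac12\E(ZU_+)\leq\kappa\,\E e^{-\ell(\chi(\tau)-16\ell)}+\kappa bm^d
+\Rem-\E\big(w\,g_{1/\sigma}(U)\big).
$$
\end{lemma}

\pf{Lemma \ref{linear}} We have $g_\delta\leq1$ and
$g_{1/\sigma}\leq e^{1/16}g'\leq2\ell g$. Hence
$2w\,g_{1/\sigma}(U)\leq(4\ell+|Z|/4)g(U)$, and Lemma \ref{stein} with (\ref{basic}) gives
$$
\E\big((Z-|Z|/4-4\ell)\,g(U)\big)\leq\kappa bm^d+\Rem-\E\big(w\,g_{1/\sigma}(U)\big).
$$
If $Z\geq16\ell$, the integrand on the left is at least $ZU_+/2$. If $Z=16\ell-x$ with
$x>0$, then $U<0$ and the absolute value of the integrand is at most
$(36+2x/\ell)e^{-\ell x}e^{-\ell(\chi(\tau)-16\ell)}
\leq\kappa e^{-\ell(\chi(\tau)-16\ell)}$.\fin

\pf{Proposition \ref{maximal}} Use Lemma \ref{linear} with $\ell=\sqrt{\log(1/b)}$ and
$\chi\equiv18\ell$. The exponential term equals $b^2$, and $ZU_+\geq(Z-18\ell)_+^2$.
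Summing over the bins and the two signs, and using either part of Lemma \ref{remainder},
we get
$$
\sum_k\E(|Z_k|-18\ell)_+^2\leq\kappa\big(m^d+b^{-1}\min\{A(m),m^{-d}B(m)^2\}\big).
$$
It remains to note that $\max_kZ_k^2\leq2(18\ell)^2+2\sum_k(|Z_k|-18\ell)_+^2$.\fin

From now on $\sigma^2=Np$, so that $|Z_k|=|Z_{n,k}|$. The second test function gives a
Gaussian tail bound with the right constant.

\begin{lemma}\label{tail}
Suppose that \textbf{\emph{(A1)}} and \textbf{\emph{(A3)}} hold. Let $u$ and $m$ depend
on $n$ in such a way that $u\to\infty$, $u^2bm^d\to0$ and $u^3m^d/\sqrt{Nb}\to0$. Then
$$
\sum_k\P\big(|Z_k|>u(1+20\tau_k)\big)\leq(2+o(1))M\bPhi(u)+\kappa A(m)/b,
$$
and the same bound holds for $\sum_k\P(|Z_k|>u,\ \tau_k\leq u^{-3})$.
\end{lemma}

\pf{Lemma \ref{tail}} All estimates are for large $n$ and are uniform in the bin and the
sign. The function
$$
\Psi(y)=\frac{\Phi(y)}{\varphi(y)}=\int_0^\infty e^{xy-x^2/2}dx
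$$
satisfies $\Psi'=1+y\Psi$ and $\Psi''=\Psi+y\Psi'$. By the integral formula, $\Psi$ and
$\Psi'$ are increasing and log-convex. Thus on $(-\infty,u]$ the ratios $\Psi'/\Psi$ and
$\Psi''/\Psi'$ are bounded by their values at $u$, which are at most $2u$. The same
formula gives $|y|\Psi(y)\leq1$ and $|y|\Psi'(y)\leq1$ for $y<0$. Put
$$
v=u-\delta,\qquad\lambda^{-1}=(1+2pV)(1+u/\sigma)e^{2u\delta}.
$$
The assumptions give $u\delta\to0$ and $u^2(1-\lambda)\to0$. Take $\chi(\tau)=20u\tau$,
which is allowed because $uV/\sigma\to0$, and
$$
g(y)=\Psi(\lambda(y\wedge v)),\qquad
\widetilde g(y)=\Psi'(\lambda(y\wedge v))=1+\lambda(y\wedge v)g(y).
$$
Since $g'(y)=\lambda\widetilde g(y)\ind{y<v}$ almost everywhere, the bounds on the two
ratios give
$$
g_{1/\sigma}(y)\leq g_\delta(y)\leq\lambda e^{2u\delta}\,\widetilde g(y)\ind{y\leq u}
\leq4u\,g(y).
$$
As $Z=U+20u\tau$, it follows from (\ref{basic}) that
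$$
(1+2pV)w+4\tau\leq(1+2pV)(1+|U|/\sigma)+5\tau .
$$
Insert this in Lemma \ref{stein}. The term $5\tau g_\delta(U)$ is absorbed by the term
$20u\tau g(U)$ on the left side, and we are left with
$$
\E(Ug(U))\leq\E\left(\frac{1+|U|/\sigma}{1+u/\sigma}\,\widetilde g(U)\ind{U\leq u}\right)+\Rem
\leq\E\big(\widetilde g(U)\ind{U\leq u}\big)+\frac2\sigma+\Rem .
$$
The last step uses $|y|\widetilde g(y)\leq1/\lambda\leq2$ for $y<0$. Now
$yg(y)-\widetilde g(y)=(y-\lambda(y\wedge v))g(y)-1$ is at least $-1$ for $y\geq0$ and at
least $-1/\lambda$ for $y<0$. For $y>u$ we have $yg(y)\geq u\Psi(\lambda v)$. Hence
$$
\P(U>u)\leq\frac{\lambda^{-1}+2\sigma^{-1}}{u\Psi(\lambda v)}+\frac{\Rem}{u\Psi(\lambda v)} .
$$
The first term is $(1+o(1))\bPhi(u)$, because $u^2-\lambda^2v^2\to0$. The second is the
remainder attached to $g/(u\Psi(\lambda v))$, whose Lipschitz constant is at most $2$.
Summing over bins and signs with Lemma \ref{remainder} proves the first assertion. For
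the second, apply the first with $u'=u/(1+20u^{-3})$ in place of $u$ and note that
$\bPhi(u')\sim\bPhi(u)$.\fin

\pf{Theorem \ref{valid}} If $0<C<c(a)$, then $A(m)\leq e^{-Cm^d}$ for large $m$. Let $m$
be the least positive integer with $A(m)\leq b^2$. For large $n$ we have
$m\leq\lceil(2C^{-1}\log(1/b))^{1/d}\rceil$, so $i)$ follows from Proposition
\ref{maximal} and \textbf{(A1)}.

Suppose that $c(a)=\infty$ and put $u=u_n(\gamma)$. Since $C$ is now arbitrary,
$m^d=o(u^2)$. By \textbf{(A2)} we have $u^6=o(\sqrt{Nb})$. So Lemma \ref{tail} applies and
\begin{equation}\label{good}
\sum_k\P(|Z_k|>u,\ \tau_k\leq u^{-3})\leq\gamma+o(1).
\end{equation}
To treat the event $\tau_k>u^{-3}$, use Lemma \ref{linear} with $\ell=u/64$. Let $\chi$
equal $65u$ on $[0,u^{-3}/2]$, equal $u/2$ on $[u^{-3},\infty)$, and be affine in between.
Its Lipschitz constant is at most $130u^4=o(\sigma/V)$. The variable
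$e^{-\ell(\chi(\tau)-16\ell)}$ is at most $e^{-u^2}$ when $\tau\leq u^{-3}/2$, and is
always at most $e^{-u^2/256}$. By Markov's inequality and (\ref{basic}),
$$
\sum_k\E e^{-\ell(\chi(\tau_k)-16\ell)}\leq Me^{-u^2}+\kappa u^3m^de^{-u^2/256}=o(1).
$$
The variable $ZU_+$ is nonnegative, and it exceeds $u^2/2$ when $Z>u$ and $\tau>u^{-3}$.
Lemmas \ref{linear} and \ref{remainder} therefore give
$$
\sum_k\P(|Z_k|>u,\ \tau_k>u^{-3})\leq\frac{\kappa}{u^2}\big(o(1)+m^d+A(m)/b\big)=o(1).
$$
Together with (\ref{good}), this proves $ii)$.\fin

\pf{Theorem \ref{repair}} Take $u=u_n(\gamma)$ and $m=m_n$, so that $\tau_k=\tau_{n,k}$
and $bm^d\asymp u^{-4}$. Then
$$
u^2bm^d\to0,\qquad\frac{u^3m^d}{\sqrt{Nb}}\leq\frac{\kappa}{u\sqrt{Nb^3}}\to0,\qquad
\frac{A(m)}{b}\leq\frac\kappa b\,(bu^4)^{\theta/d-1}\to0 .
$$
So $i)$ follows from (\ref{basic}) and Lemma \ref{tail}.

For $ii)$, note that $\sigma^2\tau$ is a sum of at most $NV$ indicators $Y_iY_j$, each
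with mean at most $Kb^2$. For each integer $t\geq0$, at most $\kappa V(t+1)^{d-1}$ of the
pairs $(i,j)$ are at distance $t$ from a given one. The corresponding covariances are at
most $\kappa\min\{b^2,(t+1)^{-\theta}\}$. Since $V\leq\kappa/b$,
$$
\sum_k\textrm{Var}(\tau_k)\leq\frac\kappa b\cdot\frac{NV^2b^{2-2d/\theta}}{(Nb)^2}
\leq\frac{\kappa\,b^{1-2d/\theta}}{Nb^4}=o(u^{-6}).
$$
As $\max_k\E\tau_k=O(u^{-4})$, Chebyshev's inequality gives
$\P(\max_k\tau_k>u^{-3})\to0$. We conclude by the second assertion of Lemma
\ref{tail}.\fin

We now build the fields used in the lower bounds. Theorem \ref{minimax} needs clusters of
one size only, while Theorem \ref{counter} needs infinitely many sizes in the same field.
A dyadic interval of length $h$ is a set $[xh,(x+1)h)\subset[0,1)$, where $x$ is an
integer and $1/h$ is a power of $2$.

Fix a density $f\leq1$ on $\R$ with $f\geq1/4$ on $[0,1]$, and a density $\psi\leq2$ on
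$[0,1)$. Let $\psi_J$ be the density of the image of $\psi$ under the increasing affine
map from $[0,1)$ onto $J$. We are given a finite or infinite sequence of \emph{levels}
$l=1,2,\dots$, carrying the following data.
\begin{itemize}
\item Positive integers $m_l$ and $R_l$, with $(m_l)$ increasing, and a dyadic length
$h_l$, with $h_1\leq1/8$ and $h_{l+1}\leq h_l/2$.
\item A number $q_l(J)\in(0,h_l/16]$ for each dyadic interval $J$ of length $h_l$.
\item A law $\pi_l$ on $[0,1)^{Q_l}$, where $Q_l=\{0,\dots,m_l-1\}^d$. Each coordinate has
density $\psi$, and each pair of distinct coordinates has a density at most $4$. If level
$l+1$ exists, two distinct coordinates almost surely do not lie in the same dyadic
interval of length $h_{l+1}/h_l$.
\end{itemize}
The following variables are taken independent. Each pair $(l,z)$ with $z\in\Z^d$ carries a
\emph{mark}, uniform on $[0,1]$, and a uniformly chosen dyadic interval $J_{l,z}$ of
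length $h_l$. These generate a $\sigma$-algebra $\Env$, the \emph{environment}. Each
triple $(l,z,j)$ with $z,j\in\Z^d$, called a \emph{cell}, carries a vector with law
$\pi_l$ and a \emph{switch}, uniform on $[0,1]$. The cell is \emph{active} if its switch
is at most $q_l(J_{l,z})$. Lastly, each site carries a private uniform variable.

Let $z_l(i)$ be the site with the largest mark of level $l$ within distance $R_l$ of $i$,
and let $J_l(i)=J_{l,z_l(i)}$. Write $i=z_l(i)+m_lj+t$ with $t\in Q_l$. The cell of $i$ at
level $l$ is $(l,z_l(i),j)$. Two distinct sites with the same cell have distinct $t$ and
are at distance less than $m_l$. Let $X_{l,i}$ be the coordinate $t$ of the vector of this
cell, mapped affinely into $J_l(i)$. Given $\Env$, it has density
$\psi_{l,i}:=\psi_{J_l(i)}$.

Say that level $l$ is \emph{admissible} at $i$ if $J_l(i)$ is contained in no $J_{l'}(i)$
with $l'<l$. The admissible intervals at $i$ are disjoint, so
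\begin{equation}\label{disjoint}
\sum_{l\textrm{ admissible at }i}\frac{h_l}{16}\,\psi_{l,i}\leq\frac18\,\ind{[0,1)} .
\end{equation}
Let $L_i$ be the largest admissible level at which the cell of $i$ is active, with
$L_i=0$ if there is none. It is almost surely finite because $\sum h_l<\infty$. Put
$p_{l,i}=\P(L_i=l\,|\,\Env)$. Then $p_{l,i}\leq h_l/16$ for $l\geq1$, and
$p_{0,i}\geq7/8$. By (\ref{disjoint}),
$$
\psi_{0,i}=\frac1{p_{0,i}}\Big(f-\sum_{l\geq1}p_{l,i}\psi_{l,i}\Big)
$$
is a probability density bounded by $8/7$. Let $X_{0,i}$ be its quantile function
evaluated at the private variable of $i$. We define $X_i=X_{L_i,i}$.

\begin{lemma}\label{field}
The field $(X_i)_{i\in\Z^d}$ is stationary and ergodic. Given $\Env$, each $X_i$ has
density $f$. Assumption \textbf{\emph{(A3)}} holds with $K=2$. If $a$ is positive and
nonincreasing and $2h_l\leq a(m_l)$ for every level, then
$$
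\max\{\alpha_{1,\infty}(m),\rho_{1,\infty}(m)^2\}\leq a(m)\qquad\textrm{for all }m\geq1 .
$$
\end{lemma}

\pf{Lemma \ref{field}} Attach to $z$ its private variable and all the variables indexed
by $(l,z)$ or $(l,z,j)$. Then $(X_i)$ is a shift-equivariant function of an i.i.d.\ field,
hence stationary and ergodic. The conditional density of $X_i$ is
$\sum_{l\geq0}p_{l,i}\psi_{l,i}=f$.

Let $i\neq0$, and split the conditional law of $(X_0,X_i)$ given $\Env$ according to the
value $(l,l')$ of $(L_0,L_i)$. First leave out the case where $l=l'\geq1$ and the two
sites have the same cell at that level. Then $X_{l,0}$ and $X_{l',i}$ are conditionally
independent of each other and of the switches, and the cells required to be active are
distinct. By (\ref{disjoint}), these cases together contribute a density at most
$(8/7+1/8)^2<7/4$.

The case of a common cell at level $l$ contributes at $(x,y)$ at most
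$$
\frac{h_l}{16}\cdot\frac{4}{h_l^2}\,\ind{x\in J_l(0)}\,\ind{(x,y)\in S_l}.
$$
Here $S_l$ is the set of pairs that lie in a common dyadic interval of length $h_l$ but,
if level $l+1$ exists, in no common dyadic interval of length $h_{l+1}$. Since
$\P(x\in J_l(0))\leq h_l$, the expectation of this bound is at most $\frac14\ind{S_l}$.
The sets $S_l$ are disjoint, so the density of $(X_0,X_i)$ is at most $2$.

Now fix $m$ and call a level \emph{high} if $m_l>m$. Let $\eta$ be the sum of the $h_l$
over the high levels. Then $\eta\leq a(m)$: either $\eta=0$, or
$\eta\leq2h_l\leq a(m_l)$ for the first high level $l$. Let $D$ be the event that $L_0$ is
a high level. Let $\mathcal G$ be generated by $\Env$, by $\F_{0,m}$ and by the variables
of all the cells of high levels. Both $D$ and $X_0\ind{D}$ are $\mathcal G$-measurable.

On $D^c$, $X_0$ coincides with a function $X_0'$ of $\Env$, of the private variable of
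$0$ and of the cells of $0$ at the levels that are not high. No site $j$ with $|j|\geq m$
uses these cells, so $X_0'$ and $\mathcal G$ are conditionally independent given $\Env$.
If $\phi(X_0)$ is centred and square integrable, then $\E(\phi(X_0)\,|\,\Env)=0$, and
therefore
\begin{equation}\label{condexp}
\E(\phi(X_0)\,|\,\mathcal G)=\phi(X_0)\ind{D}
-\frac{\E(\phi(X_0)\ind{D}\,|\,\Env)}{\P(D^c\,|\,\Env)}\,\ind{D^c}.
\end{equation}
When $|\phi|\leq1$, the $\mathbb L^1$ norm of (\ref{condexp}) is at most
$2\P(D)\leq\eta$. So $\alpha_{1,\infty}(m)\leq\eta$. Since $\P(D\,|\,\Env)\leq1/2$, the
Cauchy--Schwarz inequality bounds the squared $\mathbb L^2$ norm of (\ref{condexp}) by
$$
2\E(\phi(X_0)^2\ind{D})\leq2\sum_{l\textrm{ high}}\frac{h_l}{16}\int\phi^2\,\E\psi_{l,0}
\leq\eta\int\phi^2f,
$$
where we used $\E\psi_{l,0}\leq2\cdot\ind{[0,1)}\leq8f$. So
$\rho_{1,\infty}(m)^2\leq\eta$.\fin

In the two remaining proofs, $\Lambda_n=\{1,\dots,n\}^d$, and $f_*$ is a fixed smooth
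density with compact support, at most $1/2$ everywhere and equal to $1/2$ on $[0,1]$. For
a level $l$ with $R_l=n^2$ and $m_l\leq n$, let $G\in\Env$ be the event that $z_l(\cdot)$
is constant on $\Lambda_n$. It occurs whenever the largest mark in the union of the balls
of radius $R_l$ centred in $\Lambda_n$ lies in their intersection. Thus
\begin{equation}\label{G}
\P(G)\geq\left(\frac{2n^2+2-n}{2n^2+n}\right)^d\longrightarrow1 .
\end{equation}
On $G$, the sites of $\Lambda_n$ have a common interval $J=J_l(i)$ and use at most
$3^dN/m_l^d$ cells of level $l$.

\pf{Theorem \ref{counter}} Choose integers $\mu_l\to\infty$ and numbers $c_l\to c(a)$
with $c_l\geq\mu_l^{-d/2}$ and $a(\mu_l)\geq\exp(-c_l\mu_l^d)$. Let $n_l$ be the least
$n$ such that $b_n\leq\exp(-2c_l\mu_l^d)$. Then $n_l\to\infty$ and
$\log(1/b_{n_l})\sim2c_l\mu_l^d$. Let $m_l\in(\mu_l/2,\mu_l]$ and
$h_l\in(b_{n_l}/4,b_{n_l}/2]$ be integer powers of $2$. We have
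\begin{equation}\label{scales}
2h_l\leq a(m_l)^2,\qquad m_l^d\leq\log^2(1/b_{n_l}),\qquad
\limsup_{l\to\infty}\frac{\log(1/b_{n_l})}{m_l^d}\leq2^{d+1}c(a).
\end{equation}
After passing to a subsequence, we may assume that $h_1\leq1/8$ and that, for all $l$,
$$
2\leq m_l<m_{l+1},\qquad m_l\leq n_l,\qquad h_{l+1}\leq h_lm_l^{-d},\qquad n_{l+1}\geq n_l^3 .
$$
Take $f=f_*$, $\psi\equiv1$, $R_l=n_l^2$ and $q_l\equiv h_l/16$. To define $\pi_l$, assign
the $m_l^d$ dyadic intervals of length $m_l^{-d}$ to the coordinates by a uniform random
bijection, and then draw the coordinates independently and uniformly in their intervals.
The bivariate densities are at most $2$, and distinct coordinates lie in distinct dyadic
intervals of length $m_l^{-d}\geq h_{l+1}/h_l$. Lemma \ref{field}, applied with $a^2$,
gives all the stated properties except (\ref{lower}).

Fix a large $l$ and write $n=n_l$, $b=b_n$, $m=m_l$ and $q=h_l/16$. On $G$, let $I$ be the
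union of the one or two bins that meet $J$, and let $W$ be the number of $i\in\Lambda_n$
with $X_i\in I$. Let $\mathcal H$ be generated by all the variables of the construction
except the switches of level $l$. Let $X_i^+$ and $X_i^-$ be the values taken by $X_i$
when its cell of level $l$ is declared active and inactive respectively. They are
$\mathcal H$-measurable. On $G$,
$$
W=\sum_{i\in\Lambda_n}\ind{X_i^-\in I}+\sum_C\Delta_C\ind{C\textrm{ is active}},\qquad
\Delta_C=\sum_{i\in\Lambda_n\textrm{ with cell }C}
\big(\ind{X_i^+\in I}-\ind{X_i^-\in I}\big),
$$
where $C$ runs over the cells of level $l$ used by $\Lambda_n$. Note that
$|\Delta_C|\leq m^d$.

We claim that, with probability tending to one, $G$ holds and $\sum_C\Delta_C\geq N/2$.
On $G$, we have $X_i^+\in I$ unless level $l$ is not admissible at $i$, or a cell of $i$
at a level above $l$ is active. Given the marks and intervals of level $l$, the first
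event has probability at most $\sum_{l'<l}h_{l'}\leq1/4$, and two such events are
independent when their sites are more than $2R_{l-1}=o(n)$ apart. By Chebyshev's
inequality, with probability tending to one it occurs at no more than $N/3$ sites. The
second event has probability at most $h_l$. Moreover, on $G$,
$$
(1-q)\,\P(X_i^-\in I\,|\,\Env)\leq\P(X_i\in I\,|\,\Env)\leq2b .
$$
By Markov's inequality, the number of sites where the second event occurs or where
$X_i^-\in I$ is $o(N)$ in probability. This proves the claim.

Given $\mathcal H$, the cells of level $l$ are active independently with probability $q$.
On the event of the claim, which belongs to $\mathcal H$, the Cauchy--Schwarz inequality
gives
$$
\textrm{Var}(W\,|\,\mathcal H)=q(1-q)\sum_C\Delta_C^2
\geq q(1-q)\frac{N^2/4}{3^dN/m^d}\geq\frac{Nbm^d}{\kappa}.
$$
We use the Berry--Esseen theorem in the following form: a sum with variance $\varsigma^2$
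of independent centred variables bounded by $y$ is within an absolute constant times
$y/\varsigma$ of $\mathcal N(0,\varsigma^2)$ in Kolmogorov distance. Here this error is at
most $\kappa(m^d/(Nb))^{1/2}$, which tends to zero by (\ref{scales}).

If $T_n\leq x$, then $W$ lies in the $\mathcal H$-measurable interval with centre
$N\int_If$ and radius $2x\sqrt{Nb}$. Among intervals of a given length, a normal law gives
the largest mass to the one centred at its mean. Consequently, uniformly in $x>0$,
$$
\P(T_n>x)\geq2\,\bPhi(\kappa\,x\,m^{-d/2})-o(1)\qquad\textrm{as }l\to\infty,
$$
with $\kappa$ depending only on $d$. Taking $x=t\sqrt{\log(1/b)}$ and using
(\ref{scales}) gives (\ref{lower}).\fin

\pf{Theorem \ref{minimax}} Let $b=N^{-1/(2s+1+d/\theta)}$. The number $\E f_n(x)$ is the
integral of $f$ against a probability measure on $[x-2b,x+2b]$ with mean $x$. So
$\|\E f_n-f\|\leq H(2b)^s$. We have $A(m)\leq\kappa m^{d-\theta}$ on $\mathcal P_\alpha$
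when $\theta>d$, and $m^{-d}B(m)^2\leq\kappa m^{d-\theta}$ on $\mathcal P_\rho$ when
$\theta>2d$. For large $n$, Proposition \ref{maximal} with
$m=\lceil b^{-1/\theta}\rceil$ gives
$$
\sup_{\mathcal P}\E\|f_n-\E f_n\|^2\leq\frac{\kappa\,b^{-d/\theta}}{Nb}=\kappa b^{2s}.
$$
This proves the upper bound.

For the lower bound, let $n$ be large and let $h\in(b/2,b]$ be a dyadic length. We use the
construction with a single level, with $h_1=h$, $R_1=n^2$ and
$m_1=m:=\lfloor(2h)^{-1/\theta}\rfloor\leq n$. Let $\psi\leq2$ be a smooth density with
compact support in $(0,1)$, and let $\pi_1$ be the product law. Denote by
$J_1,\dots,J_{1/h}$ the dyadic intervals of length $h$. Put $\eta=\epsilon h^{s+1}$, where
the constant $\epsilon\in(0,1)$ is chosen below. For $\omega\in\{0,1\}^{1/h}$, write
$|\omega|=\sum_k\omega_k$ and use the marginal density and the activation probabilities
$$
f_\omega=\frac{f_*+\eta\sum_k\omega_k\psi_{J_k}}{1+\eta|\omega|},\qquad
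q_\omega(J_k)=\frac{h/32+\eta\omega_k}{1+\eta|\omega|}\in\Big[\frac h{64},\frac h{16}\Big].
$$
Since $\eta|\omega|\leq h^s$, we have $f_\omega\leq1$, and $f_\omega\geq1/4$ on $[0,1]$.
The first two derivatives of $\eta\sum_k\omega_k\psi_{J_k}$ are bounded by
$\kappa h^{s-1}$ and $\kappa h^{s-2}$. So $f_\omega$ satisfies the H\"older condition once
$H$ exceeds a constant depending only on $f_*$ and $\psi$. As $2h\leq m^{-\theta}$, Lemma
\ref{field} shows that the law $\P_\omega$ of the resulting field belongs to
$\mathcal P_\alpha\cap\mathcal P_\rho$.

The law of the environment does not depend on $\omega$. Fix an environment in $G$ and let
$J_k$ be its common interval. Fix the $\omega_j$ with $j\neq k$, let $\omega^0$ and
$\omega^1$ be their completions with $\omega_k=0$ and $\omega_k=1$, and put
$y=1+\eta|\omega^0|$. Under both parameters, for every $i\in\Lambda_n$,
$$
\psi_{0,i}=\frac{yf_{\omega^0}-(h/32)\psi_{J_k}}{y-h/32}.
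$$
So the two conditional laws of the sample arise by applying the same Markov kernel to the
activity indicators of at most $3^dN/m^d$ cells. These indicators are independent
Bernoulli variables, and their two possible parameters differ by at most $\eta$. The
Kullback--Leibler divergence between Bernoulli laws with parameters $q'$ and $q$ is at
most $(q'-q)^2/(q(1-q))$. Hence the divergence between the two conditional laws of the
sample is at most
$$
\kappa\,\frac{N}{m^d}\cdot\frac{\eta^2}{h}\leq\kappa\epsilon^2Nh^{2s+1+d/\theta}
\leq\kappa\epsilon^2 .
$$
By Pinsker's inequality, we can fix $\epsilon$ so that their total variation distance is
at most $1/2$. On the other hand, since $\max\psi\geq1$,
$$
\|f_{\omega^1}-f_{\omega^0}\|=\frac{\eta\,\|\psi_{J_k}-f_{\omega^0}\|}{y+\eta}
\geq\frac{\epsilon h^s}{4}.
$$
For any estimator $\widehat f$, integrate the inequality
$\|\widehat f-f_{\omega^0}\|+\|\widehat f-f_{\omega^1}\|\geq\epsilon h^s/4$ against the
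minimum of the two conditional laws, which has mass at least $1/2$. The average of the two
conditional risks is then at least $\epsilon h^s/16$. Finally, average over the other
coordinates of $\omega$ and over the environment. By (\ref{G}),
$$
\max_\omega\E_\omega\|\widehat f-f_\omega\|
\geq2^{-1/h}\sum_\omega\E_\omega\|\widehat f-f_\omega\|
\geq\P(G)\,\frac{\epsilon h^s}{16}\geq\frac{b^s}{\kappa},
$$
which is the lower bound.\fin

\end{document}
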